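# Private proximal voting: non-convex learning with an untrusted solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex learning problems are solved in practice by heuristics that often succeed but cannot tell when they have failed. Existing reductions from private to non-private non-convex optimization need a solver that is correct, or that certifies its answers. We remove this condition and determine what doing so costs. Our method, **Private Proximal Voting** (PPV), is $\varepsilon$-differentially private for *every* solver. If the solver answers its $\tilde O(d)$ calls accurately, PPV has excess risk $\tilde O(d/\sqrt{n\varepsilon})$ for arbitrary Lipschitz losses. We prove that no method with polynomially many queries and the same privacy guarantee does better, up to logarithmic factors. With a trusted solver the excess risk decays as $1/n$, so distrust changes the exponent of the rate.

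## 1 Introduction

Models fitted to sensitive data are often trained by gradient methods, local search, or integer programming under a time limit. Given records $z_1,\dots,z_n$, each a Lipschitz loss on a set $X\subset\mathbb R^d$, we want to solve

$$\min_{x\in X}\ F(x):=\frac1n\sum_{i=1}^n z_i(x)\tag{1}$$

under differential privacy, using such a solver as a black box. Neither $X$ nor the losses are assumed convex.

The exponential mechanism reaches the optimal excess risk $\tilde\Theta(d/(n\varepsilon))$, but takes exponential time [1, 2, 3]. Objective perturbation delegates the hard work to a solver [4, 5, 6, 7]. Its privacy proof assumes that the solver is right, and a wrong answer can reveal a record. Neel, Roth and Wu [6] repaired this for solvers that *certify* their own success, and local methods offer no such certificate. Sample-and-aggregate [8] is private for any solver, but is accurate only if different batches give similar answers, which non-convex losses need not do. Two questions remain: can an uncertified solver be used to solve (1) privately, and what is the best possible accuracy?

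**Contributions.** We answer both for pure differential privacy. Our method, **Private Proximal Voting (PPV)**, keeps a center $c$ and a radius $r$, and repeats four operations.

1. *Hop.* Move $c$ by a Gaussian vector to a point $y$.
2. *Solve.* On random batches $S$ with average loss $F_S$, ask the solver to minimize
$$F_S(x)+\tfrac{\Lambda}{2}\|x-y\|^2+\tfrac{\lambda\Lambda}{2}\|x-h\|^2,$$
where $h$ is a hint and initially $\lambda=0$.
3. *Vote.* Keep one randomized bit of each answer, and average the resulting votes into a new hint.
4. *Reinforce.* Strengthen the hint, double the number of batches, halve their size, and solve again. After logarithmically many rounds, move $c$ to the hint and halve $r$.

The schedule in step 4 gives the optimal dependence on $d$. A few large batches start the agreement on one minimizer, and many small batches finish describing it.

**Summary of theoretical results.**

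1. PPV is $\varepsilon$-private whatever the solver returns (Theorem 1).
2. With accurate answers, its excess risk is $O(d\log^4 n/\sqrt{n\varepsilon})$ (Theorem 2).
3. For $d\gtrsim\log Q$, any method with $Q$ queries that is $\varepsilon$-private for every solver has excess risk $\Omega(\min\{1,d/\sqrt{n\varepsilon\log Q}\})$, even when run with an exact solver (Theorem 3).
4. The classes with small separator sets studied in [6] can be learned with the same oracle as there, without certificates (Corollary 1).

## 2 Structural assumptions on the losses and the solver

Throughout, $0<\varepsilon\le1$, $n\ge 2$ and $F_{\min}=\min_XF$. The letters $\xi$ and $Z$ denote standard Gaussian vectors in $\mathbb R^d$.

**Assumption 1.** *$X$ is a nonempty compact subset of the Euclidean unit ball. A record is a $1$-Lipschitz function $X\to\mathbb R$.*

For radius $R$ and Lipschitz constant $G$, multiply all risks by $GR$. For a list $S$ of records, $F_S$ is their average, and $F_\emptyset=0$.

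**Assumption 2.** *A solver is any measurable, possibly randomized, map from a call $(S,\Lambda,y)$ to a point $T(S,\Lambda,y)\in\mathbb R^d$. It uses fresh coins for each call, keeps no memory between calls, and communicates only through its answer.*

This assumption concerns isolation, not correctness. It can be enforced by restarting the solver for each call and recording a crash or a time-out as the answer $0$.

We call an answer $x$ **accurate** if $x\in X$ and

$$F_S(x)+\tfrac\Lambda2\|x-y\|^2\le\min_X\Big(F_S+\tfrac\Lambda2\|\cdot-y\|^2\Big)+\zeta,\qquad\zeta:=\frac1{\sqrt{n\varepsilon}}.$$

Our algorithm never tests this property.

An algorithm $\mathcal A^T$ with access to $T$ is **robustly $(\varepsilon,\delta)$-private** if

$$\mathbb P(\mathcal A^T(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A^T(D')\in E)+\delta$$

for every solver $T$, every event $E$, and all datasets $D,D'$ that differ in one record. We omit $\delta$ when it is zero. This is the robustness notion of [6], required here of all solvers and not only of certifying ones.

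## 3 Proposed method

We describe how an answer is released, then how different batches are made to agree, and finally the full algorithm. Proofs are in App. C and D.

### 3.1 Private votes

For $\|v\|\le1$, draw $\xi$, and then a sign $b$ with

$$\mathbb P(b=1\mid\xi)=\tfrac12+\tfrac14\|v\|\operatorname{sign}\langle\xi,v\rangle .$$

The **vote** for $v$ is $\mathcal R(v):=\sqrt{2\pi}\,b\,\xi$. This is a Gaussian form of the half-space randomizer of [9].

**Lemma 1.** *We have $\mathbb E\mathcal R(v)=v$ and $\mathbb E\|\mathcal R(v)\|^2=2\pi d$. The density of $\mathcal R(v)$ lies between $\gamma/2$ and $3\gamma/2$, where $\gamma$ is the density of $\mathcal N(0,2\pi I)$. After multiplication by an independent uniform sign, a vote has density $\gamma$.*

Batches and votes both add noise to the objective, and one definition covers the two. A random continuous function $W$ on a compact set $X$ is **$\sigma$-dominated** if $\mathbb EW(x)=0$ for all $x$ and

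$$\mathbb E\max_X(aW-g)\le\mathbb E\max_X\big(a\sigma\langle\xi,\cdot\rangle-g\big)$$

for all $a\in\mathbb R$ and all continuous $g$.

**Lemma 2.**

*(a) The centered average of $m$ i.i.d. $G$-Lipschitz functions is $G\sqrt{2\pi/m}$-dominated.*

*(b) If $e$ is the centered average of $k$ i.i.d. votes, possibly for random inputs, then $\langle e,\cdot\rangle$ is $\sqrt{8\pi/k}$-dominated.*

*(c) Domination persists when $\sigma$ increases. A sum of independent $\sigma_1$- and $\sigma_2$-dominated functions is $\sqrt{\sigma_1^2+\sigma_2^2}$-dominated.*

### 3.2 Stability after a Gaussian hop

For a continuous $g$ with $\min_Xg=0$, define

$$\Gamma_g(\sigma):=\mathbb E\max_X\big(\sigma\langle\xi,\cdot\rangle-g\big)\ \ge0 .$$

This quantity controls the effect of noise on $g$, and also on *any function lying above $g$*. The second fact lets us add a hint without making a new hop.

**Lemma 3.** *Let $\Psi\ge g$ be continuous and let $W$ be $\sigma$-dominated. Suppose the random point $x$ minimizes $\Psi+W$ over $X$ up to an error $\zeta'$. Then, for $0<\kappa<1$,*

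$$(1-\kappa)\,\mathbb E\Psi(x)\le\min_X\Psi+\zeta'+\kappa\,\Gamma_g(\sigma/\kappa).\tag2$$

*Moreover, if $x_*$ minimizes $g$, then every $x'\in X$ satisfies*

$$\sigma\|x'-x_*\|\le\sqrt{2\pi}\,\big(g(x')+\Gamma_g(\sigma)\big).\tag3$$

When two minimizers are tied, $\Gamma_g(\sigma)$ is of order $\sigma$. A hop makes it of order $\sigma^2$ on average.

**Lemma 4.** *Let $f\ge0$ be continuous on a compact set $X\subset\mathbb R^d$, with $\min_X(f+\frac12\|\cdot\|^2)\le\frac1{32}$. Let $N\ge16d$ and $y=(\sqrt d/N)Z$. Let $g$ be $f+\frac12\|\cdot-y\|^2$ minus its minimum over $X$.*

*(a) For all $\sigma\ge0$, $\ \mathbb E\,\Gamma_g(\sigma)\le N\sigma^2/4$.*

*(b) If $\|y\|\le\frac18$, then $g(x)\ge\frac12(\|x\|-1)_+^2$ on $X$.*

### 3.3 Proximal voting with shrinking batches

Let $L=\lceil\log_2n\rceil+4$, and let $N=2^J$ be the smallest power of two that is at least $64d\sqrt L$. Set

$$K=2^{34}L^3,\qquad \alpha=40KN\sqrt{\frac L{n\varepsilon}},\qquad\lambda_0=0,\qquad\lambda_j=\frac{2^{j-1}}N\quad(j\ge1).$$

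We have not optimized the constants. Let $\Pi$ be the projection onto the unit ball.

**Algorithm 1: Private proximal voting**

1. If $\alpha\ge2$, return $T(\emptyset,1,0)$. Otherwise set $c\gets0$ and $r\gets16$.
2. Repeat the following *phase* $L$ times.
   - Set $\Lambda\gets\alpha/r^2$, $h_0\gets c$ and $y\gets c+r(\sqrt d/N)Z$, with a fresh $Z$.
   - For each *round* $j=0,\dots,J$:
     - Set $k_j\gets2^jK$ and $m_j\gets\lceil2^{1-j}K(Nr/\alpha)^2\rceil$.
     - For $l=1,\dots,k_j$, draw a fresh list $S$ of $m_j$ records uniformly with replacement, and compute
     $$x\gets T\Big(S,\,(1+\lambda_j)\Lambda,\,\frac{y+\lambda_jh_j}{1+\lambda_j}\Big),\qquad v_l\gets\mathcal R\Big(\Pi\Big(\frac{x-c}r\Big)\Big).$$
     - Set $h_{j+1}\gets c+\frac r{k_j}\sum_lv_l$.
   - Set $c\gets h_{J+1}$ and $r\gets r/2$.
3. Return $\widehat x=T(\emptyset,\alpha/r^2,c)$.

**Theorem 1. Privacy with an arbitrary solver.** *Algorithm 1 is robustly $\varepsilon$-private. It makes $O(d\log^{9/2}n)$ solver calls and accesses the records in no other way.*

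We measure progress by the potential

$$V(c,r):=\min_{x\in X}\ \frac{F(x)-F_{\min}}\alpha+\frac{\|x-c\|^2}{2r^2}.$$

A phase halves the radius and barely increases the potential.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $\alpha<2$, and that the solver is always accurate. If a phase starts from $(c,r)$ with $V(c,r)\le\frac1{32}$, then the new center $c'$ satisfies*

$$\mathbb E\min\Big\{V(c',r/2),\tfrac1{32}\Big\}\le V(c,r)+\frac{2^{-9}}L .$$

Informally, and ignoring logarithms, batches with no hint agree once they contain $(d/\alpha)^2$ records. Describing a point takes $d$ votes, so voting only with such batches would use $d^3/\alpha^2$ records. However, $2^j$ votes already support a hint of strength $2^j/N$, and that hint tolerates $2^j$ times more variance. Every round can therefore run on $(d/\alpha)^2$ records.

**Theorem 2. Accuracy of PPV.** *Suppose that Assumptions 1 and 2 hold. For every dataset and every solver, with probability at least $7/8$, either some answer in the run is inaccurate or*

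$$F(\widehat x)-F_{\min}\le\alpha=O\Big(\frac{d\log^4n}{\sqrt{n\varepsilon}}\Big).$$

A *separator set* for a class $\mathcal H$ of Boolean functions is a set of points on which any two distinct members of $\mathcal H$ disagree at least once.

**Corollary 1.** *Let $\mathcal H$ have a separator set of size $d$, and let the losses take values in $[0,1]$. There is a robustly $\varepsilon$-private learner that makes $\tilde O(d)$ calls to a heuristic for weighted empirical risk minimization over $\mathcal H$. With probability at least $7/8$, either a call fails or the excess risk is $\tilde O(d^{3/2}/\sqrt{n\varepsilon})$.*

## 4 Optimality and comparison

**Query model.** For the lower bound, $X$ is the unit ball and the algorithm has much more freedom than PPV uses. It has unlimited computation, and accesses the data through at most $Q$ adaptive queries of two kinds.

- An *evaluation* at $x\in X$ returns the values and all existing derivatives of all records at $x$.
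- A *call* names any list $S$ of records and any lower semicontinuous function $H$ with values in $\mathbb R\cup\{+\infty\}$. It asks the solver to minimize $x\mapsto H(x,(z(x))_{z\in S})$ over $X$.

This allows signed weights, arbitrary perturbations and constraints, overlapping batches, and calls on the whole dataset. Let $T_\star$ be the exact solver that returns the lexicographically smallest minimizer.

**Theorem 3. The price of an untrusted solver.** *Let $0\le\delta\le n^{-2}$, $q=\ln(8Q)$ and $u=\min\{d,\ln(1/\delta)\}$. Suppose that $n\ge32d$, $d\ge16q$ and $u\ge\max\{40,2^{11}\varepsilon q\}$. For every robustly $(\varepsilon,\delta)$-private algorithm with $Q$ queries, there is a dataset on which, when run with $T_\star$, it has excess risk at least*

$$\frac1{10}\min\Big\{1,\ \frac18\sqrt{\frac{d\,u}{n\varepsilon q}}\Big\}$$

*with probability greater than $1/4$.*

The proof is in App. E. For $\delta=0$ we have $u=d$. Hence, with polynomially many queries and $d\gtrsim\log n$, **the optimal excess risk under robust pure privacy is $\tilde\Theta(\min\{1,d/\sqrt{n\varepsilon}\})$.**

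**Comparison with a trusted solver.** The slower rate comes from distrust, not from the query budget. If $T_\star$ is trusted, bisect $[-1,1]^d$ one coordinate at a time, and choose each half by a Laplace-noised comparison of the two constrained minima. Their difference has sensitivity $4/n$, and $O(d\log(dn))$ steps suffice. Basic composition gives excess risk $\tilde O(d^2/(n\varepsilon))$.

| Method | Accuracy proved for | Privacy needs a solver that is | Privacy |
|---|---|---|---|
| [6], basic version | classes with a separator set | exact | pure |
| [6], robust version | classes with a separator set | certifying | approximate |
| [7], first algorithm | discrete domains | exact | approximate |
| [7], second algorithm | convex Lipschitz losses | approximately exact | approximate |
| PPV | all Lipschitz losses | arbitrary | pure |

## 5 Conclusion, limitations and broader impact

**Conclusion.** Private non-convex learning does not require a correct or certifying solver. Under pure privacy, the best rate without one is $d/\sqrt{n\varepsilon}$ up to logarithmic factors, and proximal calls attain it.

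**Limitations.** When $\ln(1/\delta)\ll d$, our bounds agree in $n$ and $\varepsilon$, but the dimension factor lies between $\sqrt{d\ln(1/\delta)}$ and $d$. We do not close this gap. The lower bound concerns losses accessed through queries, and does not exclude better methods for explicit structured losses. Our constants are too large for direct use, and we report no experiments. Side channels such as running time fall outside Assumption 2.

**Broader impact.** The privacy of PPV can be audited without reading the solver's code. A faulty solver can damage the model, but cannot weaken the privacy guarantee.

## A Related works

**Private optimization with a solver.** The closest works are [6] and [7], compared in Section 4. The second algorithm of [7] also averages solver outputs, and uses convexity to show that the average is good. Objective perturbation has been extended to inexact convex solves [10], random quadratic terms [11] and gradient descent on the perturbed objective [12]. These analyses all use some property of the solver.

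**Privacy for black boxes.** Sample-and-aggregate [8] and the conversion from replicability to privacy [13] protect any subroutine, and are accurate when its outputs agree. Query lower bounds for privatizing a black-box statistic appear in [14, 15]. From them we take the strategy of hiding a small set of records and applying group privacy. Our setting needs a further argument (Lemma 5), because the algorithm can verify answers and choose the objectives.

**Perturbation and localization.** Random linear terms are known to stabilize non-convex minimizers [16, 17]. Lemma 4(a) is a Gaussian smoothing computation in the style of [18], and Lemma 2(a) follows Maurer's contraction argument [19]. Averaging proximal solutions is the update of FedProx [20], and geometrically shrinking radii are used for convex losses in [21]. Strengthening a quadratic term around a noisy estimate resembles stochastic localization [22]. Theorem 1 uses amplification by subsampling [23].

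## B Details about our algorithm

**Parameters.** Suppose that $\alpha<2$. The definition of $\alpha$ then gives $N\le\sqrt n$, and we have

$$J\le L-1,\qquad N\ge16d,\qquad\frac{d^2}{N^2}\le\frac{2^{-12}}L,\qquad\frac\zeta\alpha\le\frac1{2NK},\qquad16\cdot2^{-L}\le\frac1n\le\alpha.\tag4$$

Note also that $\lambda_J=\frac12$ and $\lambda_{J+1}=1$.

**Population risk.** Suppose the records are i.i.d. with mean $F_P$. Lemma 2(a) with $g=0$ gives $\mathbb E\max_X\pm(F-F_P)\le\sqrt{2\pi d/n}$. The excess population risk therefore exceeds the excess empirical risk by at most a nonnegative variable of mean at most $2\sqrt{2\pi d/n}$.

## C Preliminary results

**Proof of Lemma 1.** We have $\mathbb E[b\mid\xi]=\frac12\|v\|\operatorname{sign}\langle\xi,v\rangle$, so $\mathbb E[b\xi]=\frac12\sqrt{2/\pi}\,v$. The second moment follows from $\|b\xi\|=\|\xi\|$. Summing over the two values of $b$ gives the density $\gamma(w)(1+\frac12\|v\|\operatorname{sign}\langle w,v\rangle)$. Finally, if $\omega$ is an independent uniform sign, then $\omega b$ is a uniform sign independent of $\xi$. ∎

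**Proof of Lemma 2.** The functional $M(w)=\max_X(w-g)$ is convex. Let $w_i$ be i.i.d. random functions, with independent copies $w_i'$ and independent uniform signs $\omega_i$. By Jensen's inequality, symmetry and convexity,

$$\mathbb EM\Big(\sum_i(w_i-\mathbb Ew_i)\Big)\le\mathbb EM\Big(\sum_i\omega_i(w_i-w_i')\Big)\le\mathbb EM\Big(2\sum_i\omega_iw_i\Big).\tag5$$

(a) Let $w$ be $\beta$-Lipschitz and let $\psi$ be continuous. If $x$ maximizes $\psi+w$ and $x'$ maximizes $\psi-w$, then

$$\mathbb E_\omega\max_X(\psi+\omega w)\le\frac{\psi(x)+\psi(x')+\beta\|x-x'\|}2\le\mathbb E\max_X\Big(\psi+\beta\sqrt{\pi/2}\,\langle\xi,\cdot\rangle\Big).$$

For the second inequality, evaluate at whichever of $x,x'$ has the larger inner product with $\xi$, and use

$$\mathbb E\max\{\langle\xi,x\rangle,\langle\xi,x'\rangle\}=\|x-x'\|/\sqrt{2\pi}.\tag6$$

Let $w_i$ be $a/m$ times the $i$-th function. Replace the terms on the right of (5) one at a time, with $\beta=2|a|G/m$. The $m$ Gaussian vectors add up to one of scale $|a|G\sqrt{2\pi/m}$.

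(b) Apply (5) with $w_i=(a/k)\langle v_i,\cdot\rangle$, where the $v_i$ are the votes. By Lemma 1, $(2a/k)\sum_i\omega_iv_i$ is Gaussian with scale $|a|\sqrt{8\pi/k}$.

(c) Adding an independent centered linear function increases $\mathbb EM$, by Jensen's inequality. For the sum, replace one summand at a time, conditioning on the other and absorbing it into $g$. ∎

**Proof of Lemma 3.** Let $x^\circ$ minimize $\Psi$. Since $\Psi\ge g$,

$$\begin{aligned}(1-\kappa)\Psi(x)&\le(\Psi+W)(x)+\kappa\,(-W/\kappa-g)(x)\\&\le\Psi(x^\circ)+W(x^\circ)+\zeta'+\kappa\max_X(-W/\kappa-g).\end{aligned}$$

Taking expectations gives (2). For (3), restrict the maximum in $\Gamma_g(\sigma)$ to $\{x_*,x'\}$. By (6), this gives $\Gamma_g(\sigma)\ge\sigma\|x'-x_*\|/\sqrt{2\pi}-g(x')$. ∎

**Proof of Lemma 4.** Define

$$U(\theta)=\max_{x\in X}\Big(\langle\theta,x\rangle-f(x)-\tfrac12\|x\|^2\Big),$$

and let $x_\theta$ be a maximizer. The hypothesis gives $\|x_0\|\le\frac14$, and hence $-U(\theta)\le\frac1{32}+\frac14\|\theta\|$. Since $f\ge0$,

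$$\tfrac12\|x_\theta\|^2-\|\theta\|\|x_\theta\|\le\tfrac1{32}+\tfrac14\|\theta\|,\qquad\text{so}\qquad\|x_\theta\|\le2\|\theta\|+\tfrac14 .$$

Note also that $g(x)=f(x)+\frac12\|x\|^2-\langle y,x\rangle+U(y)$.

(a) We have $\Gamma_g(\sigma)=\mathbb E_\xi U(y+\sigma\xi)-U(y)$. Put $s=\sqrt d/N$ and $t=\sqrt{s^2+\sigma^2}$. Then

$$\begin{aligned}\mathbb E\Gamma_g(\sigma)&=\mathbb E[U(tZ)-U(sZ)]\le(t-s)\,\mathbb E\langle Z,x_{tZ}\rangle\\&\le\frac{\sigma^2}{t+s}\Big(2td+\frac{\sqrt d}4\Big)\le\sigma^2\Big(2d+\frac N8\Big)\le\frac{N\sigma^2}4 .\end{aligned}$$

(b) For $\rho=\|x\|\ge1$, we have $g(x)\ge\frac12\rho^2-\frac18\rho-\frac1{16}\ge\frac12(\rho-1)^2$. For $\rho<1$, use $g\ge0$. ∎

## D Proofs of Section 3: Proposed method

### D.1 Proof of Theorem 1

If $\alpha\ge2$, no record is used, so assume that $\alpha<2$.

Fix neighboring datasets, and condition on all earlier hops and votes. Consider the next vote, with batch size $m$. Couple the two runs by using the same batch indices and the same solver coins. The two answers coincide unless the changed index is drawn, which has probability at most $m/n$.

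By Lemma 1, the two conditional densities of the vote therefore differ by at most $(m/n)\gamma$, and both are at least $\gamma/2$. Their ratio is at most $e^{2m/n}$. The conditional law of each hop does not depend on the data.

The squared radii of the phases sum to less than $342$, and $\sum_jk_j<2KN$. By (4) and $\alpha<2$, the total size of all batches is at most

$$342\cdot\frac{2LK^2N^2}{\alpha^2}+2LKN\le\frac{692\,LK^2N^2}{\alpha^2}\le\frac{n\varepsilon}2 .$$

Multiplying the conditional densities shows that the sequence of hops and votes is $\varepsilon$-private. The last call contains no record, so it is post-processing. The number of calls is at most $2LKN=O(dL^{9/2})$. ∎

### D.2 Proof of Proposition 1

**Normalization.** Change variables by $x\mapsto(x-c)/r$, subtract $F_{\min}$ from all losses, and divide them by $\alpha$. Write $f\ge0$ and $f_S$ for the resulting risks, and keep the name $X$ for the domain. The records are now $G$-Lipschitz with $G=r/\alpha$. The solver error is $\zeta'\le1/(2NK)$, by (4). We have

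$$V(c,r)=\min_X\big(f+\tfrac12\|\cdot\|^2\big),\qquad V(c',r/2)=\min_X\big(f+2\|\cdot-h_{J+1}\|^2\big).$$

Let $g$ be as in Lemma 4, with minimizer $x_*$. Let $\mathcal E$ be the event $\{\|y\|\le\frac18\}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le64d^2/N^2$. On $\mathcal E$, Lemma 4(b) gives $\|x_*\|\le1$.

Let $\mathcal F_j$ be generated by $y,h_1,\dots,h_j$. Given $\mathcal F_j$, the answers of round $j$ are i.i.d. Let $x_j$ denote one of them, and set

$$\bar x_{j+1}=\mathbb E[\Pi(x_j)\mid\mathcal F_j],\qquad e_{j+1}=h_{j+1}-\bar x_{j+1}.$$

Given $\mathcal F_j$, the vector $e_{j+1}$ is a centered average of $k_j$ i.i.d. votes. For $1\le j\le J+1$, define

$$\Psi_j=g+\tfrac{\lambda_j}2\|\cdot-\bar x_j\|^2,\qquad\Phi_j=\min_X\Psi_j,\qquad\varphi_j=\frac{\mathbb E[\mathbf 1_{\mathcal E}\Phi_j]}{\lambda_j}.$$

The function $\Psi_j$ is $\mathcal F_{j-1}$-measurable. We show that $\varphi_j$ starts small and stays small.

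**Round zero.** The answer $x_0$ minimizes $g+(f_S-f)$ up to $\zeta'$. Since $m_0\ge2KN^2G^2$, Lemma 2 shows that $f_S-f$ is $\sigma$-dominated with $\sigma=2/(N\sqrt K)$. Apply (2) conditionally on $y$, with $\Psi=g$ and $\kappa=\frac12$, and then apply Lemma 4(a):

$$\mathbb Eg(x_0)\le2\zeta'+N\sigma^2\le\tfrac54N\sigma^2 .$$

By (3) and Lemma 4(a),

$$\mathbb E\|x_0-x_*\|\le\tfrac32\sqrt{2\pi}\,N\sigma\le8/\sqrt K .$$

On $\mathcal E$, both $x_*$ and $\bar x_1$ lie in the unit ball. As $\Pi$ is $1$-Lipschitz and fixes $x_*$,

$$\Phi_1\le\tfrac{\lambda_1}2\|x_*-\bar x_1\|^2\le\lambda_1\|x_*-\bar x_1\|\le\lambda_1\,\mathbb E\big[\|x_0-x_*\|\mid\mathcal F_0\big].$$

Hence $\varphi_1\le8/\sqrt K$.

**Rounds $1\le j\le J$.** Up to a term independent of $x$, the solver's objective is $\Psi_j+W_j$, where

$$W_j=(f_S-f)-\lambda_j\langle e_j,\cdot\rangle .$$

Given $\mathcal F_{j-1}$, the two terms are independent. We have $m_j\ge KNG^2/\lambda_j$ and $k_{j-1}=KN\lambda_j$. By Lemma 2, $W_j$ is conditionally $\sigma_j$-dominated, with

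$$\sigma_j^2=\frac{2\pi G^2}{m_j}+\frac{8\pi\lambda_j^2}{k_{j-1}}\le\frac{32\lambda_j}{KN}.$$

Apply (2) conditionally on $\mathcal F_{j-1}$, with $\kappa=1/L$. Multiply by $\mathbf 1_{\mathcal E}$ and take expectations. Since $\Gamma_g\ge0$, Lemma 4(a) gives

$$\Big(1-\frac1L\Big)\,\mathbb E[\mathbf 1_{\mathcal E}\Psi_j(x_j)]\le\lambda_j\varphi_j+\zeta'+\frac{8L\lambda_j}K .\tag7$$

Now work on $\mathcal E$, and write $\mathbb E_j$ for expectation given $\mathcal F_j$. The mean minimizes mean squared distance, and $\|x-\Pi x\|^2\le2g(x)$ by Lemma 4(b). Therefore

$$\begin{aligned}\mathbb E_j\|x_j-\bar x_{j+1}\|^2&=\mathbb E_j\|x_j-\mathbb E_jx_j\|^2+\|\mathbb E_j(x_j-\Pi x_j)\|^2\\&\le\mathbb E_j\|x_j-\bar x_j\|^2+2\,\mathbb E_jg(x_j).\end{aligned}$$

Since $\lambda_{j+1}=2\lambda_j\le1$,

$$\Phi_{j+1}\le\mathbb E_j\Psi_{j+1}(x_j)\le(1+2\lambda_j)\,\mathbb E_jg(x_j)+\lambda_j\,\mathbb E_j\|x_j-\bar x_j\|^2\le2\,\mathbb E_j\Psi_j(x_j).$$

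Combining this with (7) gives

$$\varphi_{j+1}\le\Big(1-\frac1L\Big)^{-1}\Big(\varphi_j+\frac{\zeta'}{\lambda_j}+\frac{8L}K\Big).$$

We have $J\le L-1$, so $(1-1/L)^{-J}\le e$. Also $\sum_{j\ge1}\zeta'/\lambda_j\le2N\zeta'\le1/K$. Thus

$$\mathbb E[\mathbf 1_{\mathcal E}\Phi_{J+1}]=\varphi_{J+1}\le e\Big(\frac8{\sqrt K}+\frac{8L^2}K\Big)\le\frac{3\cdot2^{-14}}L .\tag8$$

**The new center.** Let $x^+$ minimize $\Psi_{J+1}$, and let $x^\circ$ minimize $f+\frac12\|\cdot\|^2$. By the definition of $g$,

$$f(x^+)\le g(x^+)+f(x^\circ)+\tfrac12\|x^\circ-y\|^2 .$$

The point $x^+$ is $\mathcal F_J$-measurable. Given $\mathcal F_J$, the vector $e_{J+1}$ is centered, with second moment at most $2\pi d/(KN)$. Hence

$$\begin{aligned}\mathbb E_JV(c',r/2)&\le f(x^+)+2\|x^+-\bar x_{J+1}\|^2+\frac{4\pi d}{KN}\\&\le f(x^\circ)+\tfrac12\|x^\circ-y\|^2+4\Phi_{J+1}+\frac{4\pi d}{KN}.\end{aligned}$$

The first two terms are nonnegative, and their sum has mean $V(c,r)+d^2/(2N^2)$. Use this bound on $\mathcal E$, and the cap $\frac1{32}$ on its complement. By (4) and (8),

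$$\mathbb E\min\Big\{V(c',r/2),\tfrac1{32}\Big\}-V(c,r)\le\frac{5d^2}{2N^2}+\frac{3\cdot2^{-12}}L+\frac{4\pi d}{KN}\le\frac{2^{-9}}L .\qquad∎$$

### D.3 Proof of Theorem 2

Define a second solver that runs $T$ and replaces each inaccurate answer by an exact one. The two runs coincide whenever all answers of $T$ are accurate. We may therefore assume that the solver is always accurate. We may also assume that $\alpha<2$, since every point of $X$ has excess risk at most $2$.

Let $Y_i=\min\{V(c,r),\frac1{32}\}$ after $i$ phases. Evaluating the potential at a minimizer of $F$ gives $Y_0\le1/(2\cdot16^2)=2^{-9}$.

Each phase increases $Y_i$ by at most $2^{-9}/L$ in conditional expectation. This is Proposition 1 when $Y_i<\frac1{32}$, and is trivial otherwise. Hence $\mathbb EY_L\le2^{-8}$, and $\mathbb P(Y_L=\frac1{32})\le\frac18$.

Outside that event, consider the final $(c,r)$. Some $x\in X$ satisfies $F(x)-F_{\min}\le\alpha/32$ and $\|x-c\|\le r/4$. The last call is accurate and $\zeta\le\alpha/32$, so $\|\widehat x-c\|\le r/\sqrt8$. Since $r\le\alpha$ by (4),

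$$F(\widehat x)-F_{\min}\le\frac\alpha{32}+\Big(\frac14+\frac1{\sqrt8}\Big)r\le\alpha .\qquad∎$$

### D.4 Proof of Corollary 1

Let $s_1,\dots,s_d$ be the separator points. Map each $\eta\in\mathcal H$ to the unit vector $x(\eta)=((2\eta(s_l)-1)/\sqrt d)_{l\le d}$. Distinct images are at distance at least $2/\sqrt d$, so every loss with values in $[0,1]$ is $(\sqrt d/2)$-Lipschitz on them.

On the unit sphere, $\|x(\eta)-y\|^2$ is affine in the values $\eta(s_l)$. Each call is therefore a weighted empirical risk minimization on the batch and the separator points. Apply Theorems 1 and 2 after rescaling. ∎

## E Proofs of Section 4: Optimality

The hard datasets hide one good region among $2^d$. We first show that small calls cannot find it. We then build a solver that answers a large call only when it sees one of a few special records.

### E.1 The hard datasets

Let $P$ be a set of $2^d$ points of the unit ball with pairwise distances at least $\frac12$. Such a set exists by volume comparison, since the balls of radius $\frac12$ around a maximal separated set cover the unit ball. The open balls $O_p$ of radius $\frac14$ around the points $p\in P$ are disjoint. Set

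$$\mu=\min\Big\{1,\frac18\sqrt{\frac{du}{n\varepsilon q}}\Big\},\qquad m=\Big\lfloor\frac d{4\mu^2}\Big\rfloor .$$

Draw $p_*$ uniformly from $P$. Draw independent signs $B_{i,p}$, with mean $\mu$ if $p=p_*$ and mean $0$ otherwise. Draw independent uniform tags $a_i\in(0,1)$. The dataset $D$ consists of the records

$$z_i(x)=a_i-\sum_{p\in P}B_{i,p}\Big(\tfrac15-\|x-p\|\Big)_+ .$$

They are $1$-Lipschitz, and almost surely distinct and nonzero.

The hypotheses of Theorem 3 give $n\mu^2\ge32d$. We apply Hoeffding's inequality to each column of $B$. Except with probability $2^de^{-n\mu^2/32}\le\frac18$, column $p_*$ has average at least $3\mu/4$ and every other column has average at most $\mu/4$. In that case,

$$F(x)-F_{\min}\ge\mu/10\qquad\text{for all }x\notin O_{p_*}.\tag9$$

**Lemma 5.** *Suppose an algorithm makes at most $Q$ queries to $D$, each being an evaluation or a call to $T_\star$ that involves at most $m$ distinct records. Then its output lies in $O_{p_*}$ with probability at most*

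$$(Q+1)^{3/2}\,2^{-d/2}\,(1+\mu^2)^{m/2}\le e^{-d/8}.$$

*Proof.* Fix the tags and the algorithm's coins, and count the output as one last evaluation. Say that a query *touches* $p$ if it is an evaluation in $O_p$, or a call whose answer lies in $O_p$.

Define the *$p$-blind run* as follows. Calls are answered by the lexicographically smallest minimizer over the compact set $X\setminus O_p$. Evaluations are answered as if column $p$ were zero. The run stops if it would exceed the stated limits. It does not depend on column $p$.

Let $E_{p,k}$ be the event that the $k$-th query of the $p$-blind run would touch $p$ if put to the true data. A query that does not touch $p$ gets the same answer in both runs. So the true run touches $p$ if and only if some $E_{p,k}$ occurs.

Let $\mathbb P_0$ be the law under which all signs are uniform, and let $\mathbb P_p$ be the law given $p_*=p$. The true run touches at most $Q+1$ points of $P$. Hence, for each $k$,

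$$\sum_{p\in P}\mathbb P_0(E_{p,k})\le Q+1 .$$

The columns other than $p$ have the same law under $\mathbb P_0$ and $\mathbb P_p$. Given those columns, $E_{p,k}$ depends on a fixed set of at most $m$ entries of column $p$. The likelihood ratio of these entries has second moment at most $(1+\mu^2)^m$ under $\mathbb P_0$. The Cauchy–Schwarz and Jensen inequalities give

$$2^{-d}\sum_p\mathbb P_p(E_{p,k})\le2^{-d}\sum_p\sqrt{(1+\mu^2)^m\,\mathbb P_0(E_{p,k})}\le\sqrt{(1+\mu^2)^m(Q+1)2^{-d}} .$$

Summing over $k\le Q+1$ proves the first bound. The second follows from $\ln(Q+1)\le d/16$, $m\mu^2\le d/4$ and $\frac3{32}+\frac18-\frac{\ln2}2<-\frac18$. ∎

### E.2 Proof of Theorem 3

Suppose, for a contradiction, that on every dataset $\mathcal A^{T_\star}$ has excess risk below $\mu/10$ with probability at least $\frac34$. By (9),

$$\mathbb P\big(\mathcal A^{T_\star}(D)\in O_{p_*}\big)\ge\tfrac58 .$$

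**A dishonest solver.** Let $t=\lceil nq/(m+1)\rceil$. Let $I$ be the set of values of $t$ independent uniform draws from $\{1,\dots,n\}$, and call the records $z_i$ with $i\in I$ *special*. Define a solver $T_I$ by the following rule. If a call contains more than $m$ distinct nonzero records and no special record, return $0$. Otherwise, return the answer of $T_\star$.

For each value of $(D,I)$, this is a fixed solver without memory, so robust privacy applies to it.

**With the special records.** The run of $\mathcal A^{T_\star}(D)$ is independent of $I$. Each of its calls with more than $m$ distinct records misses $I$ with probability at most

$$e^{-t(m+1)/n}\le\frac1{8Q}.$$

With probability at least $\frac78$, the runs with $T_\star$ and with $T_I$ therefore coincide. Thus

$$\mathbb P\big(\mathcal A^{T_I}(D)\in O_{p_*}\big)\ge\tfrac12 .\tag{10}$$

**Without the special records.** Let $D^I$ be $D$ with each special record replaced by the zero function. On $D^I$, the solver $T_I$ returns $0$ to every call with more than $m$ distinct nonzero records. Given $I$, this run can be simulated by an algorithm of the kind in Lemma 5. Hence

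$$\mathbb P\big(\mathcal A^{T_I}(D^I)\in O_{p_*}\big)\le e^{-d/8}.\tag{11}$$

**Group privacy.** The datasets $D$ and $D^I$ differ in at most $\min\{t,n\}$ records. For fixed $(p_*,D,I)$, apply the privacy inequality once for each changed record, and then average. By (10), (11) and $n\delta\le\sqrt\delta$,

$$\tfrac12\le e^{\varepsilon t}\big(e^{-d/8}+n\delta\big)\le2e^{\varepsilon t-u/8}.$$

On the other hand, $m+1\ge d/(4\mu^2)$ gives

$$\varepsilon t\le\frac{4\mu^2n\varepsilon q}d+\varepsilon\le\frac u{16}+1 .$$

Together these imply $u\le16(1+\ln4)<40$, which contradicts the hypothesis. ∎
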